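\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{xpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hte}{\widehat{\theta}}

\title{\textsf{On the convergence of maximum likelihood\\
in arbitrary concave models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that asymptotic maximum likelihood estimators converge almost
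surely, at the sample points, in every dominated concave model with finite
likelihood and for every stationary ergodic sample. No compactness,
continuity, integrability or entropy condition is required, and the model
may be misspecified. We identify the limit and deduce necessary and
sufficient conditions for strong consistency. For independent data from a
mixture of positive densities, one number decides whether the limit is the
true density: the exponential growth rate of the Shtarkov integrals of the
kernel.
\end{abstract}

\section{Introduction}

When does maximum likelihood find the true parameter? The standard answer
is that of Wald \cite{Wald}. It was adapted to mixtures by Kiefer and
Wolfowitz \cite{KW}, and reworked by Bahadur \cite{Bah} and Perlman
\cite{Per}; see \cite{Chen} for a survey and \cite{RS} for a recent version.
It asks for three things: a compact or compactified parameter space, a
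semicontinuous likelihood, and integrable local bounds on log-likelihood
ratios.

Wang \cite{Wang} and Pfanzagl \cite{Pf88,Pf90} found that the third
requirement can be dropped when the density is a concave function of the
parameter, as it is for nonparametric mixtures. Chafa\"\i{} and Concordet
\cite{CC} isolated the mechanism: one compares a parameter $\te$ with its
image $a^*(\te)$ under a contraction towards the truth. Compactness and
continuity are still needed there. Another route, due to van de Geer
\cite{vdG}, trades them for a Glivenko--Cantelli property; see also
\cite{vdVW}, and Patilea \cite{Pat} for misspecified models.

These conditions are only sufficient, and they do not tell what the
estimator does when they fail. The converses known to us carry hypotheses
of their own. Perlman \cite{Per} assumes a global domination of the
log-likelihood ratio. Vapnik and Chervonenkis \cite[Chapter~3]{Vap} treat a
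strengthened notion of consistency, for bounded log-densities. The criterion
of \cite{CG} is obtained under topological and continuity requirements.

We prove here that concavity alone forces convergence. The fitted values of
every asymptotic maximum likelihood estimator approach one and the same
stationary sequence, which solves an explicit variational problem
(Theorem~\ref{th:main}). This yields a characterization of strong
consistency in concave models, and shows that the contraction criterion,
stated for blocks of observations, is necessary as well as sufficient
(Corollary~\ref{co:iff}). For independent data and a model of positive
densities with an integrable envelope and a semicontinuous likelihood, the
answer is simple: consistency holds if and only if the parameter is
identifiable in the Hellinger sense and the minimax regret of universal
coding is sublinear (Corollary~\ref{co:regret}).

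Several ingredients are borrowed. The contraction comes from
\cite{Wang,Pf88,CC}, and the use of bounded ratios from \cite{vdG}. Our
limit is a \emph{num\'eraire} in the sense of \cite{Kar,LRR}, that is, it
satisfies a population form of the gradient condition of Lindsay
\cite{Lin}; it is however taken in a set which is in general larger than
the model. The idea of describing an obstruction through almost all finite
samples comes from Talagrand's characterization of Glivenko--Cantelli
classes \cite{Tal}.

Let $\cX$ be a measurable space and $(X_i)_{i\in\mathbb Z}$ the coordinates
of $\Omega:=\cX^{\mathbb Z}$. Let $\dP$ be a complete probability measure
on $\Omega$, invariant and ergodic for the shift $\tau$, and let $P$ be the
law of $X_0$. For a random variable $v$ we put
\[
v_i:=v\circ\tau^i,\qquad \dP_nv:=\frac1n\sum_{i=1}^n v_i .
\]
A function $g$ on $\cX$ is identified with the random variable $g(X_0)$.

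Let $\Te$ be a convex subset of a real vector space, with a metric $d$
which makes it a Suslin space, for instance a Borel subset of a Polish
space. Let $(\te,x)\mapsto f_\te(x)\in[0,\infty)$ be jointly measurable. By
the projection and selection theorems \cite[Chapter~III]{CV}, suprema of
jointly measurable functions over Borel subsets of $\Te$ are measurable and
admit measurable near-maximizers, provided that measures are completed, as
they will always be. We define
\[
F:=\sup_{\te\in\Te}f_\te,\qquad M_n(\te):=\dP_n\log f_\te,\qquad
\Delta_n(\te):=\sup_\Te M_n-M_n(\te).
\]
The following assumptions are in force throughout.
\begin{enumerate}
\item[\textbf{(H1)}] For every $x$, the map $\te\mapsto f_\te(x)$ is concave.
\item[\textbf{(H2)}] $F<\infty$ $P$-a.s., and $f_{\te_0}>0$ $P$-a.s. for
some $\te_0\in\Te$.
\end{enumerate}
They make $\sup_\Te M_n$ finite. As in \cite{Pf88,CC}, a sequence
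$\hte_n=\hte_n(X_1,\dots,X_n)$ is a sequence of \emph{asymptotic maximum
likelihood estimators}, or an \emph{AMLE} for short, when
$\Delta_n(\hte_n)\to0$ a.s. Exact maximizers are a special case.

We call a random variable $v\geq0$ \emph{attainable} when, almost surely,
for every $k\geq1$ and $\eps>0$ there is $\te\in\Te$ such that
\[
f_\te(X_i)\geq v_i-\eps\qquad\text{for }i=1,\dots,k .
\]
We denote by $\cC$ the set of attainable variables. It contains every
$f_\te$. It may be much larger, since $\te$ is allowed to depend on the
sample.

\begin{xpl}[Likelihoods]\label{ex:mix}
Let $(f_z)_{z\in\cZ}$ be a jointly measurable family of densities indexed
by a Polish space. The \emph{mixture model} is obtained by taking for $\Te$
the probability measures on $\cZ$, for $d$ the Prohorov metric, and
$f_\te:=\int f_z\,d\te(z)$. We identify $z$ with $\delta_z\in\Te$.
Conditional likelihoods of time series fit in the framework too: one lets
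$X_i$ record the series up to time $i$.
\end{xpl}

\begin{xpl}[Other contrasts]
The $f_\te$ need not be densities. If $m_\te$ is a contrast such that
$e^{\eta m_\te}$ is concave in $\te$ for some $\eta>0$, then its asymptotic
$M$-estimators are the AMLE of $f_\te:=e^{\eta m_\te}$. This covers least
squares over any convex class with residuals bounded by $b$, with
$\eta=1/(2b^2)$.
\end{xpl}

\section{Main theorem and corollaries}

\begin{thm}\label{th:main}
There is an a.s. unique $u^*\in\cC$ such that $u^*>0$ and
\begin{equation}\label{eq:num}
\dE(v/u^*)\leq1\qquad\text{for all }v\in\cC .
\end{equation}
Define
\[
D_n(\te):=\frac1n\sum_{i=1}^n
\left(\frac{f_\te(X_i)-u^*_i}{f_\te(X_i)+u^*_i}\right)^2 .
\]
There are uniformly bounded random variables $\Gamma_n$, with
$\Gamma_n\to0$ a.s., such that a.s.
\begin{equation}\label{eq:key}
\tfrac12D_n(\te)\leq\Delta_n(\te)+\Gamma_n
\qquad\text{for all }n\geq1\text{ and }\te\in\Te .
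\end{equation}
In particular, every AMLE satisfies $D_n(\hte_n)\to0$ a.s.

If the $X_i$ are independent, then $u^*$ is a function of $X_0$ alone, and
$\dP(\Gamma_n\geq\dE\Gamma_n+t)\leq e^{-nt^2/2}$ for all $t>0$.
\end{thm}

The proof is given in Section~\ref{se:proofs}. The convergence
$D_n(\hte_n)\to0$ means that for every $\eps>0$, all but $o(n)$ of the
ratios $f_{\hte_n}(X_i)/u_i^*$, $i\leq n$, are within $\eps$ of $1$.

\begin{rem}[On the hypotheses]
The second half of (H2) holds in any well specified dominated model. Given
this half, if $P(F=\infty)>0$, then by concavity $\sup_\Te M_n=\infty$ for
large $n$, and there is no estimator to study. Concavity of $f_\te$ cannot
be weakened to concavity of $\log f_\te$. Indeed, for
$f_\te(x)=e^{-(x-\te)^2/2}$ and Cauchy data, the estimator is the empirical
mean. It is a.s. unbounded, so that most fitted values tend to $0$ along a
subsequence.
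\end{rem}

\begin{rem}[The maximal likelihood ratio need not converge]
Take all distributions on the integers as the model, and i.i.d. data from a
distribution $f_{\te^*}$ of infinite entropy. The parameter
$\frac12(\te^*+\delta_{X_n})$ shows that
$\sup_\Te M_n-M_n(\te^*)\geq-\log2-\frac1n\log f_{\te^*}(X_n)$, whose upper
limit is $+\infty$. Thus Theorem~\ref{th:main} cannot be derived from the
convergence of the optimal value.
\end{rem}

We say that a Borel set $B\subset\Te$ is \emph{separated} when
$\dP(\inf_BD_k>0)>0$ for some $k$, with the convention
$\inf_\emptyset D_k=1$. In other words, with positive probability, the
vector $(u_1^*,\dots,u_k^*)$ lies outside the closure of
$\{(f_\te(X_1),\dots,f_\te(X_k)):\te\in B\}$. We say that the model is
\emph{u.s.c. at $\te$} when for $P$-almost all $x$ the map
$\te'\mapsto f_{\te'}(x)$ is upper semicontinuous at $\te$.

\begin{cor}[Cluster points]\label{co:cluster}
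Let $(\hte_n)$ be an AMLE.
\begin{enumerate}
\item[(a)] If $B$ is separated, then $\inf_BD_n$ converges a.s. to a
constant $\delta(B)>0$. Hence, a.s., $\hte_n\notin B$ for large $n$.
\item[(b)] Almost surely, each cluster point $\te$ of $(\hte_n)$ at which
the model is u.s.c. belongs to $\Te^*:=\{\te:f_\te=u^*\text{ a.s.}\}$.
\end{enumerate}
\end{cor}

\begin{proof}
The process $n\inf_BD_n$ is superadditive. By Kingman's theorem \cite{Kin},
$\inf_BD_n$ converges a.s. to $\delta(B):=\sup_k\dE\inf_BD_k$, which proves
(a).

Let $U$ run through a countable base of $\Te$. If
$\dP(\sup_Uf<u^*)>0$, then $U$ is separated, with $k=1$. By (a), almost
surely, every basic neighborhood $U$ of a cluster point $\te$ is therefore
such that $\sup_Uf\geq u^*$ a.s. Semicontinuity gives $f_\te\geq u^*$ a.s.,
and \eqref{eq:num} with $v=f_\te$ forces equality.
\end{proof}

We now fix $\te^*\in\Te$, and write $f^*:=f_{\te^*}$ and
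$B_\eps:=\{\te:d(\te,\te^*)\geq\eps\}$. To speak of consistency we need a
link between the metric and the convex structure.
\begin{enumerate}
\item[\textbf{(H3)}] $\sup_{\te,\te'}d(\te,(1-\la)\te+\la\te')\to0$ as
$\la\downarrow0$.
\end{enumerate}
This holds for the Prohorov metric, and for any norm for which $\Te$ is
bounded, such as the $L^1$ norm on a convex set of densities.

\begin{cor}[Characterization of consistency]\label{co:iff}
Under (H3), the following are equivalent.
\begin{enumerate}
\item[(i)] Every AMLE converges to $\te^*$ in probability.
\item[(ii)] Every AMLE converges to $\te^*$ almost surely.
\item[(iii)] $B_\eps$ is separated for every $\eps>0$.
\end{enumerate}
If the model is u.s.c. at $\te^*$, they are also equivalent to
\begin{enumerate}
\item[(iv)] $f^*>0$ $P$-a.s., and for every $\eps>0$ there is $k$ such that
\[
\dE\sup_{\te\in B_\eps}\sum_{i=1}^k
\log\frac{2f_\te(X_i)}{f_\te(X_i)+f^*(X_i)}<0 .
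\]
\end{enumerate}
If the $X_i$ are independent, (i)--(iii) are also equivalent to
\begin{enumerate}
\item[(v)] for every $\eps>0$ there is $c>0$ such that
$\dP(\inf_{B_\eps}\Delta_n\leq c)\leq e^{-cn}$ for large $n$.
\end{enumerate}
\end{cor}

\begin{proof}
Corollary~\ref{co:cluster} gives (iii)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(i) is clear.

Suppose that some $B_\eps$ is not separated, so that a.s.
$\inf_{B_\eps}D_n=0$ for all $n$. Choose $\la\in(0,1)$ such that the
supremum in (H3) is at most $\eps/2$, and $\te_n$ such that
$\Delta_n(\te_n)\leq1/n$. For $\te\in B_\eps$, the point
$(1-\la)\te+\la\te_n$ lies in $B_{\eps/2}$. Letting $D_n(\te)\to0$ with $n$
fixed, we get from (H1)
\[
\sup_{B_{\eps/2}}M_n-M_n(\te_n)\geq
\frac1n\sum_{i=1}^n\log\left(\la+(1-\la)\frac{u_i^*}{f_{\te_n}(X_i)}\right).
\]
Each term is at least $\log\la$, and $D_n(\te_n)\to0$. The lower limit of
the right-hand side is thus nonnegative. Consequently a measurable
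$1/n$-maximizer of $M_n$ over $B_{\eps/2}$ is an AMLE, and (i) fails.

Assume (ii), (iii) and semicontinuity at $\te^*$. Then $u^*=f^*$ by
Corollary~\ref{co:cluster}. Let $Y_n$ be the supremum in (iv) with $k=n$.
Inequality \eqref{eq:contr}, in the proof of Theorem~\ref{th:main}, gives
$Y_n/n\leq\Gamma_n-\frac12\inf_{B_\eps}D_n$. The mean of the right-hand
side tends to $-\delta(B_\eps)/2$, whence (iv). Conversely, assume (iv).
The process $Y_n$ is subadditive and $Y_1\leq\log2$, so that
$\lim Y_n/n\leq\dE Y_k/k<0$ a.s. With $a^*(\te):=\frac12(\te+\te^*)$, we
have $M_n(\te)\leq M_n(a^*(\te))+Y_n/n$ on $B_\eps$. Therefore
$\inf_{B_\eps}\Delta_n\geq-Y_n/n$, and (ii) follows.

Let finally the $X_i$ be independent. Changing one observation changes
$\inf_{B_\eps}D_n$ by at most $1/n$. Under (iii), the bounded differences
inequality \cite{McD} and Theorem~\ref{th:main} show that
$\inf_{B_\eps}D_n\geq\delta(B_\eps)/2$ and $\Gamma_n\leq\delta(B_\eps)/8$
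outside an event of exponentially small probability. Then \eqref{eq:key}
gives (v). The Borel--Cantelli lemma gives (v)$\Rightarrow$(ii).
\end{proof}

In a mixture model, the summand in (iv) is the contrast difference
$m_\te-m_{a^*(\te)}$ of \cite{CC}. The use of blocks is suggested in
\cite[Remark~2.2]{CC}, after \cite{Per}, as a way to weaken the hypotheses.
Corollary~\ref{co:iff} says that, with blocks, the contraction method
misses no case of consistency. The classical result is recovered as
follows, now for dependent data and misspecified models.

\begin{cor}[Compact models]
If $\Te$ is compact and the model is u.s.c. everywhere, then $\Te^*$ is not
empty and every AMLE satisfies $d(\hte_n,\Te^*)\to0$ a.s. If moreover the
$f_\te$ are sub-probability densities and $P$ has density $f^*$, then
$u^*=f^*$.
\end{cor}

\begin{proof}
The first assertion follows from Corollary~\ref{co:cluster}. For the second,
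take $\te\in\Te^*$. We have $P(f^*/f_\te)\leq1$ by \eqref{eq:num}, and
$P(f_\te/f^*)\leq1$. Since $y+1/y>2$ for positive $y\neq1$, we get
$f_\te=f^*$ $P$-a.s.
\end{proof}

\section{Densities and mixture models}\label{se:mix}

In this section the $f_\te$ are probability densities with respect to a
$\sigma$-finite measure $Q$, with $F<\infty$ $Q$-a.e., and the $X_i$ are
i.i.d. with density $f^*=f_{\te^*}$. We regard $u^*$ as a function on
$\cX$, equal to $0$ where $f^*=0$. We write
$h(f,g):=\|\sqrt f-\sqrt g\|_{L^2(Q)}$.

For a Borel set $S\subset\Te$ and a $\sigma$-finite measure $\nu$ with
$\nu F<\infty$, let
\[
\ka_\nu(S):=\lim_{n\to\infty}
\left(\int\sup_{\te\in S}\prod_{i=1}^nf_\te(x_i)\,d\nu^{n}(x)\right)^{1/n},
\]
with $\ka_\nu(\emptyset)=0$. The limit exists by submultiplicativity. The
sets $A$ such that $\int_AF\,dQ<\infty$ exhaust $\cX$ up to a null set. We
put $\ka_A:=\ka_{\ind_AQ}$ for such sets, and
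\[
\ka:=\sup_A\ka_A(\Te)\in[1,\infty].
\]
This number does not depend on $\te^*$. When $F$ is integrable,
$\ka=\ka_Q(\Te)$. The integrals above are then those of Shtarkov
\cite{Sht}, and their logarithm is the minimax regret for coding $n$
letters. In that case $\ka=1$ means that the regret is $o(n)$.

We need a technical lemma, in the spirit of \cite{Tal}, which does not use
concavity. Let $\cU_\nu(S)$ be the set of measurable $u\geq0$ on $\cX$ such
that for every $n$, for $\nu^n$-almost all $x$, and for every $\eps>0$,
some $\te\in S$ satisfies $f_\te(x_i)\geq u(x_i)-\eps$ for all $i\leq n$.

\begin{lem}[Shtarkov integrals]\label{le:sht}
Let $S$ be nonempty.
\begin{enumerate}
\item[(a)] There is $u\in\cU_\nu(S)$ with $\nu u=\ka_\nu(S)$.
\item[(b)] Every $u\in\cU_\nu(S)$ satisfies
$\nu u+\inf_{\te\in S}\nu(f_\te-u)^+\leq\ka_\nu(S)$.
\item[(c)] If $\nu=wR$ for a probability measure $R$ and a function
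$w\geq0$, then for an i.i.d. sample from $R$ one has
$\sup_{\te\in S}\dP_n(wf_\te)\to\ka_\nu(S)$ a.s.
\end{enumerate}
\end{lem}

The proof is at the end of Section~\ref{se:proofs}.

\begin{thm}\label{th:kappa}
\begin{enumerate}
\item[(a)] If $\ka=1$, then $u^*=f^*$. Conversely, if $u^*=f^*$ and
$f^*>0$ $Q$-a.e., then $\ka=1$.
\item[(b)] If $F$ is integrable, then every AMLE satisfies
\[
\limsup_{n\to\infty}h(f_{\hte_n},f^*)\leq2\sqrt{\ka-1}\qquad\text{a.s.}
\]
\item[(c)] In a mixture model, $\ka$ can be computed on the kernel alone:
$\ka=\sup_A\ka_A(\cZ)$.
\end{enumerate}
\end{thm}

\begin{proof}
The measures $P$ and $Q$ are equivalent on $\{f^*>0\}$, and $u^*$ vanishes
elsewhere. Hence $u^*\in\cU_{\ind_AQ}(\Te)$ for every $A$, and
$m:=\int u^*dQ\leq\ka$ by Lemma~\ref{le:sht}(b). If $m<\infty$, then
\eqref{eq:num} gives
\begin{equation}\label{eq:mass}
h^2(u^*,f^*)\leq\int_{f^*>0}\frac{(u^*-f^*)^2}{u^*}\,dQ
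=m-2+P(f^*/u^*)\leq m-1 .
\end{equation}
So $m\geq1$ in all cases, and $\ka=1$ implies $u^*=f^*$. If $\ka>1$,
Lemma~\ref{le:sht}(a) provides $A$ and $u\in\cU_{\ind_AQ}(\Te)$ with
$\int_Au\,dQ>1$. The function $v:=\ind_Au$ is attainable. When $f^*>0$
$Q$-a.e., we have $P(v/f^*)>1$, so that $f^*$ does not satisfy
\eqref{eq:num}. This proves (a).

For (b), fix $\eps>0$ and consider the Borel set
\[
B:=\Big\{\te:\int(f_\te-u^*)^+dQ\geq\ka-m+\eps\Big\}.
\]
If $B$ were not separated, we would have $u^*\in\cU_Q(B)$, and
Lemma~\ref{le:sht}(b) would give $\ka+\eps\leq\ka_Q(B)\leq\ka$. Thus $B$ is
separated, and a.s., for large $n$,
\[
h^2(f_{\hte_n},u^*)\leq\int|f_{\hte_n}-u^*|\,dQ
=m-1+2\int(f_{\hte_n}-u^*)^+dQ\leq2\ka-m-1+2\eps .
\]
We conclude with \eqref{eq:mass}, the triangle inequality, and
$\sqrt a+\sqrt b\leq\sqrt{2(a+b)}$.

For (c), write $\ind_AQ=wR$ with $R$ a probability measure. The supremum in
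Lemma~\ref{le:sht}(c) is the same over $\cZ$ and over $\Te$, by linearity.
\end{proof}

Thus, in a model of positive densities, the fitted values are either
consistent for all values of the true parameter or for none.

\begin{cor}[Consistency and sublinear regret]\label{co:regret}
Assume (H3), that $f^*>0$ $Q$-a.e., and that the model is u.s.c. at
$\te^*$. If $\ka>1$, then for any AMLE, almost surely, $\te^*$ is not even
a cluster point. If $F$ is integrable, then every AMLE is strongly
consistent if and only if
\[
\ka=1\qquad\text{and}\qquad
\inf_{\te\in B_\eps}h(f_\te,f^*)>0\quad\text{for all }\eps>0 .
\]
\end{cor}

\begin{proof}
The first assertion follows from Theorem~\ref{th:kappa}(a) and
Corollary~\ref{co:cluster}(b). The two conditions are sufficient by
Theorem~\ref{th:kappa}(b). If every AMLE is consistent, then $\ka=1$ and
$u^*=f^*$. If the infimum vanished for some $\eps$, a sequence of densities
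with parameters in $B_\eps$ would converge to $u^*$ a.e. Then $B_\eps$
would not be separated, contrary to Corollary~\ref{co:iff}.
\end{proof}

This applies to mixtures of a positive kernel which is bounded and
continuous in $z$, on any Polish space $\cZ$. When $\cZ$ is locally
compact, which is the setting of \cite{Pf88} and \cite[Section~3]{CC},
there is a threshold which involves only the behavior of the kernel at
infinity, and $F$ need not be integrable. With $K$ running through the
compact subsets of $\cZ$, let
\[
\ka_\infty:=\sup_A\inf_K\ka_A(\cZ\setminus K).
\]

\begin{cor}[Locally compact mixtures]\label{co:lc}
Consider an identifiable mixture model in which $\cZ$ is locally compact
and $z\mapsto f_z(x)$ is positive, bounded and continuous for all $x$. If
$\ka_\infty<1$, then every AMLE is strongly consistent, whatever $\te^*$
is. If $\ka_\infty>1$, then no AMLE is consistent, whatever $\te^*$ is.
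\end{cor}

\begin{proof}
The map $\te\mapsto f_\te(x)$ is continuous and $\ka\geq\ka_\infty$, so the
second assertion is contained in Corollary~\ref{co:regret}. Let
$\ka_\infty<1$, and fix $A$.

For compact $K$ we have $\ka_A(K)\leq1$. Indeed, by dominated convergence,
$K$ is covered by finitely many, say $N$, open sets $U$ with
$\int_A\sup_Uf_z\,dQ\leq1+\eps$. The $n$-th Shtarkov integral is then at
most $N(1+\eps)^n$.

Put $w:=\ind_A/f^*$ and $G:=wF$, so that $PG<\infty$. Since
$f_\te+u^*\leq2F$, for every $L>0$,
\[
\dP_n\big(w|f_\te-u^*|\big)\leq2L\sqrt{D_n(\te)}+2\dP_n(G\ind_{G>L}).
\]
Hence $\dP_n(wf_{\hte_n})\to\int_Au^*dQ$ a.s. Let $K_j$ be increasing
compact sets whose interiors cover $\cZ$. Put
$\beta_j:=\limsup_n\hte_n(\cZ\setminus K_j)$ and $\beta:=\lim_j\beta_j$. We
have
\[
\dP_n(wf_{\hte_n})\leq\hte_n(K_j)\sup_{z\in K_j}\dP_n(wf_z)
+\hte_n(\cZ\setminus K_j)\sup_{z\notin K_j}\dP_n(wf_z).
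\]
Along a subsequence which realizes $\beta_j$, Lemma~\ref{le:sht}(c) yields
\[
\int_Au^*dQ\leq1-\beta_j+\beta_j\,\ka_A(\cZ\setminus K_j).
\]
We let $j\to\infty$, and then $A$ increase to $\cX$ along a sequence. We
obtain $1\leq m\leq1-\beta(1-\ka_\infty)$ a.s. Thus $m=1$, so that
$u^*=f^*$ by \eqref{eq:mass}, and $\beta=0$, so that $(\hte_n)$ is tight.
By Corollary~\ref{co:cluster} and identifiability, its only cluster point
is $\te^*$.
\end{proof}

Pfanzagl's theorem concerns kernels which vanish at infinity, for which
$\ka_\infty=0$.

\begin{xpl}[An oscillating kernel]
Let $Q$ be the standard Gaussian law on $\dR$, $\cZ=[0,\infty)$, and
$f_z(x)=1+a\sin(zx)$ with $0<a<1$. The model is identifiable, by uniqueness
of the sine transform. By Kronecker's theorem, for almost all
$(x_1,\dots,x_n)$, all the $\sin(zx_i)$ can be brought close to $1$ with
arbitrarily large $z$. Hence $\ka=\ka_\infty=1+a$ and $u^*\equiv1+a$, and
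no AMLE is consistent. In particular, the hypothesis of a bounded
continuous kernel in \cite[Corollary~3.1]{CC} should be read as that of a
continuous kernel vanishing at infinity, which is what the proof there
uses.
\end{xpl}

\begin{xpl}[Gaussian mixtures in infinite dimension]
Let $Q$ be the standard Gaussian law on $\dR^{\mathbb N}$, let $\cZ$ be a
countable bounded subset of $\ell^2$ with the discrete topology, and let
$f_z(x)=\exp(\langle z,x\rangle-|z|^2/2)$. Since a finite Gaussian supremum
is integrable, $F<\infty$ a.e. if and only if
$s:=\int\sup_z\langle z,x\rangle\,dQ<\infty$. A bounded centered Gaussian
process $(\xi_z)$ satisfies
\[
\dE\exp\sup_z\big(\xi_z-\tfrac12\dE\xi_z^2\big)\leq\exp\dE\sup_z\xi_z ,
\]
see \cite{Vit}, and \cite{Mou} for the link with coding. The $n$-th
Shtarkov integral of the kernel is therefore at most $e^{s\sqrt n}$, and
$\ka=1$. So every AMLE is Hellinger consistent as soon as the likelihood is
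finite. This includes $\cZ=\{e_j/\sqrt{\log j}:j\geq2\}$, for which the
upper limit of $f_z$ at infinity is a.e. equal to $e^{\sqrt2}$, and is not
a sub-probability density.
\end{xpl}

\begin{rem}[Families which are not convex]
Assume that $F$ is integrable and $\ka=1$. The inequalities
$g-1-\log g\geq(\sqrt g-1)^2\geq\frac12(\frac{g-1}{g+1})^2$ give
\[
\tfrac12D_n(\te)\leq\sup_\Te\dP_n(f/f^*)-1+M_n(\te^*)-M_n(\te).
\]
By Lemma~\ref{le:sht}(c), $D_n(\te_n)\to0$ whenever
$\liminf(M_n(\te_n)-M_n(\te^*))\geq0$. The proof of
Theorem~\ref{th:kappa}(b) uses nothing else about the estimator. Embedding
a family $(f_z)$ in its mixture model, we conclude that in \emph{any}
family as in Example~\ref{ex:mix} with finite and sublinear minimax regret,
maximum likelihood is strongly Hellinger consistent.
\end{rem}

\section{Proof of the main theorem and of Lemma~\ref{le:sht}}
\label{se:proofs}

The set $\cC$ is convex by (H1). By its definition, it is closed under a.s.
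limits, and its elements satisfy $0\leq v\leq F$. We use superscripts to
index sequences of random variables. If $0\leq v^n\leq F$, then $(v^n/F)$
is bounded in $L^2$. By weak compactness and Mazur's lemma, there are
convex combinations $\tilde v^N$ of $(v^n)_{n\geq N}$ which converge a.s.
We call their limit a \emph{convex limit} of $(v^n)$.

The first lemma is a special case of the existence of the num\'eraire
\cite{Kar,LRR}. We include a proof for completeness.

\begin{lem}[The limit]\label{le:num}
There is an a.s. unique positive $u^*\in\cC$ satisfying \eqref{eq:num}.
\end{lem}

\begin{proof}
The functional $v\mapsto\dE\log(v/F+1/n)$ is concave on $\cC$, with a
uniformly bounded integrand. It attains its supremum at a convex limit
$u^n$ of a maximizing sequence. Differentiating along the segment from
$u^n$ to $v\in\cC$, we get
\[
\dE\frac{v}{u^n+F/n}\leq\dE\frac{u^n}{u^n+F/n}\leq1 .
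\]
Let $u^*\in\cC$ be a convex limit of $(u^n)$. The convexity of
$y\mapsto1/y$ and Fatou's lemma give \eqref{eq:num}, with $0/0=0$. The
choice $v=f_{\te_0}$ shows that $u^*>0$ a.s. Two solutions $u,u'$ satisfy
$\dE(u/u'+u'/u)\leq2$, and are thus equal.
\end{proof}

The next lemma replaces compactness. A maximizer depends on the whole
sample, but the average of its shifts is nearly stationary, and by
concavity it is still dominated by a member of the model. A similar
averaging appears in Burkholder's proof of Kingman's decomposition, in the
discussion of \cite{Kin}.

\begin{lem}[Averaging of maximizers]\label{le:av}
Let $w\geq0$ be a random variable such that $wF$ is bounded. There is
$v\in\cC$ such that $\sup_\te\dP_n(wf_\te)\to\dE(wv)$ a.s.
\end{lem}

\begin{proof}
The process $W_n:=\sup_\te\sum_{i=1}^nw_if_\te(X_i)$ is subadditive. By
Kingman's theorem, $W_n/n$ converges a.s. and in mean to a constant $s$.
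Let $\te^n:\Omega\to\Te$ be measurable and achieve the supremum up to $1$.
Put $\te^n_j:=\te^n\circ\tau^j$ and
\[
v^n:=\frac1n\sum_{i=1}^nf_{\te^n_{-i}}(X_0),\qquad
\bar\te^n:=\frac1n\sum_{i=1}^n\te^n_{-i}.
\]
Then $0\leq v^n\leq F$, and by stationarity
\[
\dE(wv^n)=\frac1n\sum_{i=1}^n\dE\big(w_if_{\te^n}(X_i)\big)
\longrightarrow s .
\]
For $j\geq1$, at most $j$ of the indices $j-1,\dots,j-n$ lie outside
$\{-1,\dots,-n\}$. Hence, by (H1),
\[
v^n_j=\frac1n\sum_{i=1}^nf_{\te^n_{j-i}}(X_j)
\leq f_{\bar\te^n}(X_j)+\frac jnF(X_j).
\]
Let $v=\lim\tilde v^N$ be a convex limit of $(v^n)$, and let $\tilde\te^N$
be the corresponding convex combination of the $\bar\te^n$. By (H1) again,
$\tilde v^N_j\leq f_{\tilde\te^N}(X_j)+\frac jNF(X_j)$ for all $j\geq1$,
with a parameter which does not depend on $j$. Letting $N\to\infty$ shows
that $v$ is attainable. Finally $\dE(wv)=s$ by dominated convergence.
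\end{proof}

\begin{lem}[Independent data]\label{le:iid}
If the $X_i$ are independent and $v\in\cC$, then
$\bar v(X_0):=\dE(v\mid X_0)$ belongs to $\cC$.
\end{lem}

\begin{proof}
For $c\in[0,\infty)^k$, let
$\sigma_c(x_1,\dots,x_k):=\sup_\te\sum_jc_jf_\te(x_j)$. Since $v$ is
attainable, for every integer $q\geq1$,
\[
\sum_{j=1}^kc_jv_{jq}\leq\sigma_c(X_q,X_{2q},\dots,X_{kq})\qquad\text{a.s.}
\]
We take the conditional expectation given
$\mathcal G_q:=\sigma(X_q,\dots,X_{kq})$. If a bounded variable $b$ depends
only on $(X_i)_{|i|<q}$, then
$\dE(b_{jq}\mid\mathcal G_q)=\dE(b_{jq}\mid X_{jq})$. Approximating $v/F$
in $L^1$ by such variables, we see that
$\dE(v_{jq}\mid\mathcal G_q)-\bar v(X_{jq})\to0$ in probability as
$q\to\infty$. The law of $(X_q,\dots,X_{kq})$ is $P^k$ for all $q$.
Therefore
\[
\sum_{j=1}^kc_j\bar v(x_j)\leq\sigma_c(x)\qquad\text{for $P^k$-almost all }x .
\]
By continuity in $c$, the null set can be taken independent of $c$. The set
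of $y\in\dR^k$ such that $y_j\leq f_\te(x_j)$ for some $\te$ and all $j$ is
convex. Its support function is $\sigma_c(x)$ for $c\in[0,\infty)^k$ and
$+\infty$ otherwise. Its closure thus contains
$(\bar v(x_1),\dots,\bar v(x_k))$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $u^*$ be given by Lemma~\ref{le:num}, and define
\[
T_\te:=\frac{f_\te-u^*}{f_\te+u^*}\in[-1,1],\qquad
\Gamma_n:=\sup_{\te\in\Te}\dP_n\big(T_\te+\tfrac12T_\te^2\big)
\in\big[-\tfrac12,\tfrac32\big].
\]
Since $\log(1+T_\te)\leq T_\te$ and $D_n(\te)=\dP_nT_\te^2$,
\begin{equation}\label{eq:contr}
\dP_n\log\frac{2f_\te}{f_\te+u^*}\leq\Gamma_n-\tfrac12D_n(\te).
\end{equation}
We now contract towards $u^*$, which need not belong to the model. Almost
surely, for all $n$ and $\eps$ there is $\te'$ with
$f_{\te'}(X_i)\geq u_i^*-\eps$ for $i\leq n$. Evaluating $M_n$ at
$\frac12(\te+\te')$, using (H1), and letting $\eps\to0$, we find
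\[
\sup_\Te M_n\geq\dP_n\log\frac{f_\te+u^*}2\qquad\text{for all }\te .
\]
The left-hand side of \eqref{eq:contr} is therefore at least
$-\Delta_n(\te)$, which proves \eqref{eq:key}. As $\inf_\Te\Delta_n=0$, it
also follows that $\Gamma_n\geq0$.

Let us show that $\limsup\Gamma_n\leq0$. With $g:=f_\te/u^*$, we have
\[
\frac{g-1}2-T_\te=\frac{g+1}2\,T_\te^2\geq\frac12T_\te^2 .
\]
Let $E$ be the event $\{F\leq Lu^*\}$, where $L>0$, and put
$w:=\ind_E/u^*$. We obtain
\[
\Gamma_n\leq\tfrac12\sup_\te\dP_n(wf_\te)-\tfrac12\dP_n\ind_E
+\tfrac32\dP_n\ind_{E^c}.
\]
By Lemma~\ref{le:av}, the supremum converges a.s. to $\dE(wv)$ for some
$v\in\cC$, and $\dE(wv)\leq1$ by \eqref{eq:num}. With the ergodic theorem,
this gives $\limsup\Gamma_n\leq2\dP(E^c)$ a.s. Since $F<\infty$ and
$u^*>0$, the bound tends to $0$ as $L\to\infty$.

Suppose now that the $X_i$ are independent, and let
$\bar u:=\dE(u^*\mid X_0)$. We have $\dE(u^*/\bar u)=1$, and
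$\dE(\bar u/u^*)\leq1$ by Lemma~\ref{le:iid}. Hence $u^*=\bar u$. Thus
$\Gamma_n$ is a function of $X_1,\dots,X_n$ which changes by at most $2/n$
when one of them is changed. The bounded differences inequality \cite{McD}
gives the last assertion.
\end{proof}

The proof of Lemma~\ref{le:sht} uses a conditioning argument known as
pinning \cite{Mon,RT}.

\begin{proof}[Proof of Lemma~\ref{le:sht}]
The case $\nu F=0$ is trivial, and by homogeneity we may assume that
$\nu F=1$. Then $d\mu:=d\nu\,dt$ is a probability measure on
$\{(x,t):0<t<F(x)\}$. For a function $g\leq F$, let
$H_g:=\{(x,t):0<t<g(x)\}$, and put
\[
\Sigma_n:=\bigcup_{\te\in S}(H_{f_\te})^n,\qquad
\rho:=\lim_n\mu^n(\Sigma_n)^{1/n}=\inf_n\mu^n(\Sigma_n)^{1/n}.
\]
The sets $\Sigma_n$ are symmetric and
$\Sigma_{n+l}\subset\Sigma_n\times\Sigma_l$, which justifies the last
equality. Integrating first in the variables $t_i$ shows that
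$\ka_\nu(S)\leq\rho$. On the other hand, it is clear that
$\nu u\leq\ka_\nu(S)$ for every $u\in\cU_\nu(S)$.

\emph{Step 1: there is a set $H$ with $\mu(H)\geq\rho$ and
$\mu^l(H^l\setminus\Sigma_l)=0$ for all $l$.} We may assume $\rho>0$. Put
$L:=\log(1/\rho)$, and $\mathrm{Ent}(p):=\int p\log p\,d\mu\geq0$ for a
probability density $p$. Let $k\geq2$ and $n:=k^4$, and let
$(Y_1,\dots,Y_n)$ have the law $\mu^n$ conditioned on $\Sigma_n$. Let $q_j$
be the conditional density of $Y_{j+1}$ given $Y_1,\dots,Y_j$, and let
$e_j:=\dE\,\mathrm{Ent}(q_j)$. By exchangeability and Jensen's inequality,
$e_j$ is nondecreasing. By the chain rule for relative entropy,
\[
e_0+\dots+e_{n-1}=-\log\mu^n(\Sigma_n)\leq nL .
\]
Hence $e_{k^3}\leq Lk/(k-1)\leq2L$, and some $j\in\{0,k,\dots,k^3-k\}$
satisfies $e_{j+k}-e_j\leq2L/k^2$.

Given $Y_1,\dots,Y_j$, the law of $(Y_{j+1},\dots,Y_{j+k})$ has marginals
$q_j\mu$. Its relative entropy with respect to $(q_j\mu)^k$ therefore has
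expectation $\sum_{l<k}(e_{j+l}-e_j)\leq2L/k$. This law is carried by
$\Sigma_k$, so that the same relative entropy is at least
$-\log(q_j\mu)^k(\Sigma_k)\geq(q_j\mu)^k(\Sigma_k^c)$. Some realization
$p_k$ of $q_j$ thus satisfies
\[
\mathrm{Ent}(p_k)+\sqrt k\,(p_k\mu)^k(\Sigma_k^c)
\leq\frac{Lk}{k-1}+\frac{2L}{\sqrt k}.
\]
In particular, $(p_k\mu)^l(\Sigma_l^c)\to0$ as $k\to\infty$, for each fixed
$l$. The densities $p_k$ have bounded entropy, so they are uniformly
integrable. A subsequence converges weakly in $L^1(\mu)$ to a density $p$,
and $\mathrm{Ent}(p)\leq L$ by lower semicontinuity. Along this
subsequence, $(p_k\mu)^l\to(p\mu)^l$ on rectangles. The convergence extends
to all measurable sets, because the densities $p_k^{\otimes l}$ have
bounded entropy too. Therefore $(p\mu)^l(\Sigma_l^c)=0$. The set
$H:=\{p>0\}$ is suitable, since $\mathrm{Ent}(p)\geq-\log\mu(H)$.

\emph{Step 2: proof of (a).} Let $u(x)$ be the Lebesgue measure of the
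section $\{t:(x,t)\in H\}$, so that $\nu u=\mu(H)\geq\rho$. If $u(x)>0$,
this section meets $(u(x)-\eps,\infty)$ in a set of positive measure. We
apply Step~1 and Fubini's theorem to each subset of $\{1,\dots,n\}$. For
$\nu^n$-almost all $x$, with $I:=\{i:u(x_i)>0\}$, we can then find
$t_i>u(x_i)-\eps$ such that $(x_i,t_i)_{i\in I}\in\Sigma_{|I|}$. Hence
$u\in\cU_\nu(S)$, and $\rho\leq\nu u\leq\ka_\nu(S)\leq\rho$.

\emph{Step 3: proof of (b).} Let $u\in\cU_\nu(S)$ and
$b:=\inf_S\nu(f_\te-u)^+=\inf_S\mu(H_{f_\te}\setminus H_u)$. We partition
$\Sigma_n$ according to the set $I$ of the coordinates which lie in $H_u$.
For almost every choice of these coordinates in $(H_u)^I$, some $\te\in S$
is such that $H_{f_\te}$ contains them all. The other coordinates can then
be chosen freely in $H_{f_\te}\setminus H_u$. By Fubini's theorem,
\[
\mu^n(\Sigma_n)\geq\sum_{I\subset\{1,\dots,n\}}(\nu u)^{|I|}b^{n-|I|}
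=(\nu u+b)^n .
\]
Thus $\nu u+b\leq\rho=\ka_\nu(S)$.

\emph{Step 4: proof of (c).} Let $u$ be as in (a). Since $R$ and $\nu$ are
equivalent on $\{w>0\}$, we have a.s.
$\sup_S\dP_n(wf_\te)\geq\dP_n(wu)\to\ka_\nu(S)$. For the upper bound, fix
$k$, put $G:=wF$, and let $U_n$ be the $U$-statistic with the integrable
kernel $\sup_S\prod_{i\leq k}(wf_\te)(x_i)$. Expanding the $k$-th power and
setting apart the terms with a repeated index, we get
\[
\Big(\sup_S\dP_n(wf_\te)\Big)^k\leq
U_n+\binom k2\frac{\max_{i\leq n}G(X_i)}n\,(\dP_nG)^{k-1}.
\]
The last term tends to $0$ a.s., because $RG<\infty$. By the strong law for
$U$-statistics, $U_n$ converges a.s. to the $k$-th integral in the
definition of $\ka_\nu(S)$. It remains to take the $k$-th root and to let
$k\to\infty$.
\end{proof}

\end{document}
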